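# Online Learning with Random Jitter and Delayed Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

Shamir and Szlak showed that shuffling the losses within blocks of size $M$ reduces the regret of convex online learning with delay $\tau$ from $\sqrt{\tau T}$ to $\sqrt T(1+\tau/\sqrt M)$. We prove that no prediction rule improves on this bound for their shuffle. We then study shuffles in which each loss is displaced by an independent random *jitter* of scale $M$, hidden from the learner. Here the minimax regret is governed by the smoothness of the jitter distribution. For a class of distributions of smoothness $\alpha$, including the uniform ($\alpha=1$) and Laplace ($\alpha=2$) distributions, it is $\Theta(\sqrt T+\sqrt{\tau T}(\tau/M)^\alpha)$. For Gaussian jitter, regret $O(\sqrt T)$ becomes attainable at scale $M=\tau\log^{3/2}\tau$. Among all distributions satisfying a mild density bound, the best possible scale is $\tau\log\tau$. The last two thresholds are tight up to a factor $O((\log\log\tau)^2)$. The upper bounds use a mirror descent algorithm which replays old losses with signed weights. The lower bounds use an adversary who deconvolves the jitter, so that the losses which arrive early carry almost no information.

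## 1 Introduction

The cost of delayed feedback in online learning depends strongly on how the losses are generated. If each loss is revealed $\tau$ rounds late, an adversary can force regret of order $\sqrt{\tau T}$ (Weinberger and Ordentlich, 2002). For i.i.d. losses, the delay costs only an additive term (Agarwal and Duchi, 2011; Joulani et al., 2013). The adversarial construction needs precise timing, so it is natural to ask, in the spirit of smoothed analysis (Spielman and Teng, 2004), how much timing noise it survives.

Shamir and Szlak (2017) introduced Online Learning with Local Permutations (OLLP), in which each loss may be moved by at most $M$ positions. They proved that $M<\tau/3$ does not help. For $M\ge\tau$, they shuffled uniformly within blocks of size $M$ and obtained regret $O(\sqrt T(1+\tau/\sqrt M))$, which reaches $O(\sqrt T)$ at $M=\tau^2$. Their experiments reached this rate much earlier, and they asked whether the analysis was loose or a harder instance existed. The later work we know of concerns a shuffle of the entire sequence (Garber et al., 2020; Sherman et al., 2021), under which the cost of delay is additive up to logarithmic factors (Bernasconi et al., 2025).

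We first show that a harder instance exists: their bound is the minimax rate for the block shuffle. Any improvement must therefore come from a different shuffle. We focus on independent *jitter*, where loss $i$ arrives at time $i+\xi_i$ for i.i.d. $\xi_i$, and the learner sees only the arrival times. This models requests which pass through a network with random latency. It also preserves a feature of the algorithm of Shamir and Szlak, whose predictions never consult the permutation.

Our main finding is that shuffles of the same scale can have very different minimax regret. The table summarizes our results for $M\ge\tau$ and large $T$.

| Shuffle of scale $M$ | Minimax regret divided by $\sqrt T$ | Scale needed for $O(\sqrt T)$ |
|---|---|---|
| Block shuffle | $1+\sqrt\tau\,(\tau/M)^{1/2}$ | $\tau^2$ |
| Uniform or geometric jitter | $1+\sqrt\tau\,(\tau/M)$ | $\tau^{3/2}$ |
| Triangular or Laplace jitter | $1+\sqrt\tau\,(\tau/M)^2$ | $\tau^{5/4}$ |
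| Negative binomial jitter, shape $\alpha\ge1$ | $1+\sqrt\tau\,(\tau/M)^\alpha$ | $\tau^{1+1/(2\alpha)}$ |
| Logistic jitter | $\exp\Theta\big(\sqrt{(\tau/M)\log^2M}\big)$ | $\tau\log^2\tau$ |
| Gaussian jitter | $\exp\Theta\big(\sqrt{(\tau/M)\log^{3/2}M}\big)$ | $\tau\log^{3/2}\tau$ |
| Best regular jitter | $\exp\Theta\big(\sqrt{(\tau/M)\log M}\big)$ | $\tau\log\tau$ |

The upper bound in the first row is due to Shamir and Szlak. The first four rows are tight up to constants. In the last three, the lower bound on the regret loses a factor $\log^{5/2}M$, and the scale is determined up to a factor $O((\log\log\tau)^2)$. Regularity is a density bound defined in Section 2.

The distinction between polynomial and faster decay of the characteristic function comes from statistical deconvolution (Fan, 1991). There, smoother noise makes estimation harder. In our problem it is the adversary who must deconvolve, so smoother noise helps the learner.

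Section 2 defines the setting. Sections 3 and 4 give general upper and lower bounds, and Section 5 shows that they match for the distributions above. Section 6 discusses what remains open. The proofs are in Appendix A.

## 2 Setting and Notation

**Convex Online Learning.** An oblivious adversary chooses convex losses $h_1,\dots,h_T$ on a compact convex set $\mathcal W$, with subgradients satisfying $\|\nabla h_i(w)\|_*\le G$. We fix a mirror map which is 1-strongly convex with respect to $\|\cdot\|$, and write $\Delta$ for its Bregman divergence. We assume that some point $z_{\rm init}\in\mathcal W$ satisfies $\Delta(u,z_{\rm init})\le B^2$ for all $u\in\mathcal W$.

**Learning with Jitter.** Let $\phi$ be a distribution on $\mathbb Z$, known to both players. Loss $h_i$ *arrives* at time $a_i=i+\xi_i$, where the $\xi_i\sim\phi$ are independent. The losses are sorted by $a_i+U_i$, where the $U_i$ are independent and uniform on $[0,1)$ and serve to break ties. We denote the sorted sequence by $f_1,\dots,f_T$.

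If $\phi$ is supported on an interval of length $W$, no loss moves by more than $W$ positions. Our upper bounds then also hold in the OLLP setting with window $W$.

**Learning with Delayed Feedback.** In round $t$, the learner is told the arrival time of $f_t$, predicts $w_t\in\mathcal W$, and then observes the function $f_{t-\tau}$. The original indices are never revealed. The regret is
$$R(T)=\mathbb E\sum_{t=1}^T f_t(w_t)-\min_{u\in\mathcal W}\sum_{i=1}^Th_i(u).$$
We write $\mathcal R(\phi)$ for the minimax regret with 1-Lipschitz convex losses, in the worst case over compact convex subsets of the Euclidean unit ball of any dimension. Independent random signs remain independent after shuffling, so the standard one-dimensional construction gives
$$\mathcal R(\phi)\ge c\sqrt T. \tag{1}$$

**Notation.** Throughout, $2\le\tau\le M$ are integers and $[n]=\{1,\dots,n\}$. Fix a constant $\kappa$. We call $\phi$ *regular* (at scale $M$) if
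$$\phi(j)\le \frac{\kappa}{M}\Big(1+\frac{|j|}{M}\Big)^{-4}\quad\text{for all } j.$$
This implies $\mathbb E\xi^2\le CM^2$. We say that $\phi$ has *bounded hazard* if $\phi(j)\le\frac\kappa M\Pr(\xi>j)$ for all $j$. The constants $c,C>0$ may change between lines, and depend only on $\kappa$ and on the order $\alpha$ when there is one.

For a sequence $x$ on $\mathbb Z$, let $\hat x(\omega)=\sum_jx(j)e^{\mathrm ij\omega}$. Convolution is denoted by $*$, and the unit mass at $d$ by $\delta_d$.

## 3 Algorithm and Analysis

We build on optimistic mirror descent (Chiang et al., 2012; Rakhlin and Sridharan, 2013), which benefits from a forecast of the coming losses. Flaspohler et al. (2021) and Hsieh et al. (2022) use such forecasts to compensate for delay.

Jitter supplies a forecast for any loss sequence. The expected loss arriving at time $v$ is $\sum_i\phi(v-i)h_i$. If $\phi\approx\phi*K$ for a signed kernel $K$ supported on long lags, this expected loss can be extrapolated from older losses.

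There are two difficulties. A signed combination of convex losses need not be convex. Also, a subgradient is biased when evaluated at a point which depends on the same loss. We handle both by using each loss at most once, in a random order.

### 3.1 The Signed Replay Mirror Descent Algorithm

The inputs are a step size $\eta$ and a finitely supported kernel $K:\{8\tau,8\tau+1,\dots\}\to\mathbb R$. Put $N=4\tau$ and $A=1+\|K\|_1$. For $b\in\mathbb Z$, *epoch* $b$ is the set of times $E_b=\{bN+1,\dots,bN+N\}$. It has $N$ *slots* $(b,1),\dots,(b,N)$, and slots are ordered lexicographically.

**Algorithm 1 (Signed Replay Mirror Descent).**

1. *Placement.* When a loss arrives at time $a$, draw an index $n$ uniformly from $[N]$, and independently draw a role:
   - With probability $1/4$ it is a *sample*, placed in slot $n$ of the epoch containing $a$.
   - With probability $|K(d)|/(4A)$ it is a *hint of lag $d$*, placed in slot $n$ of the epoch containing $a+d$.
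   - Otherwise it is not placed.

2. *Inner iterates.* With $\lambda_n=(1+n/N)/(4\eta)$, define
$$w_{b,n}=\arg\min_{w\in\mathcal W}\Big\langle\sum_{j<n}m_{b,j},w\Big\rangle+\lambda_n\Delta(w,z_b).$$
For a slot $s$, writing $d_i$ for the lag of hint $i$, let
$$m_s=4A\sum_{\text{hints }i\text{ in }s}\operatorname{sign}(K(d_i))\nabla h_i(w_s),\qquad g_s=4\sum_{\text{samples }i\text{ in }s}\nabla h_i(w_s).$$

3. *Outer iterates.* Let $z_b=z_{\rm init}$ for all epochs before the first arrival, and define
$$z_{b+2}=\arg\min_{w\in\mathcal W}\ \eta\Big\langle\sum_{n\le N}g_{b,n},w\Big\rangle+\Delta(w,z_b).$$

4. *Prediction.* For a loss arriving in epoch $b$ with index $n$, find the largest $b'\in\{b,b-2,\dots\}$ such that all losses arriving in epochs up to $b'-2$ have been revealed. If $b'=b$, predict $w_{b,n}$. Otherwise, predict the result of step 3 for epoch $b'$, computed from its revealed samples only.

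Lags are at least $2N$, so $z_b$ and $w_{b,n}$ depend only on losses arriving in epochs up to $b-2$. Hence step 4 uses only available feedback. Its second case is needed only when epoch $b-1$ has unusually few arrivals. The interleaving of even and odd epochs follows Weinberger and Ordentlich (2002).

### 3.2 Analysis

**Theorem 1.** *For any $\phi$ with $\mathbb E|\xi|<\infty$ and any kernel $K$ as above, let*
$$V=1+\|K\|_1+\sqrt\tau\,\|\phi-\phi*K\|_1.$$
*With $\eta=B/(GV\sqrt T)$, Algorithm 1 satisfies*
$$R(T)\le C\,BG\big(V\sqrt T+\tau+\mathbb E|\xi|\big).$$

The choice $K=0$ gives the usual $\sqrt{\tau T}$ term. In general, $\|K\|_1$ measures the noise of the forecast, and $\|\phi-\phi*K\|_1$ measures its bias.

The proof compares $g_s$ and $m_s$ in each slot. Given the earlier slots, their difference has mean of norm at most $2G\|\phi-\phi*K\|_1$. The increasing weights $\lambda_n$ give the inner iterates a negative regret term proportional to their squared distance from $z_b$. This term absorbs the first-order effect of the bias, leaving only its square.

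### 3.3 Handling Visible Indices

If the original index is revealed with each loss, extrapolation can be replaced by importance weighting. Consider the Laplace distribution $\phi(j)\propto(1+1/M)^{-|j|}$. Make each loss a hint of lag $d=8\tau$ with probability $1/4$, and give it weight
$$4\phi(\xi_i+d)/\phi(\xi_i)\le4e^8$$
in $m_s$. The bias in equation (4) of the appendix is then exactly zero. The proof of Theorem 1, with $A=V=e^8$, gives regret $O(BG(\sqrt T+M))$.

For $M=\tau$, Theorem 4 shows that the minimax regret with hidden indices is $\Theta(\sqrt{\tau T})$. Hiding the indices can thus remove the entire benefit of the shuffle.

## 4 Lower Bound

We begin with two bounds which hold even if the learner knows the whole permutation.

**Theorem 2.** *In each case below, there is a domain in the Euclidean unit ball on which every learner, even one who knows the permutation, suffers the stated regret on some sequence of linear 1-Lipschitz losses.*

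*(a) If the losses are permuted within consecutive blocks of size $M\le T$, then $R(T)\ge\tau\sqrt{\lfloor T/M\rfloor}$.*

*(b) If $\xi\ge0$ and $4\le\tau\le T$, then $R(T)\ge c\sqrt{\tau T}\,\Pr(\xi\le\tau/4)$.*

Together with the standard $\Omega(\sqrt T)$ bound, part (a) matches Theorem 1 of Shamir and Szlak (2017).

Both parts rely on a sharp time before which no loss of a block can arrive. Laplace and Gaussian jitter have no such time. For a block of identical losses, the early arrivals reveal the block's content long before most of it arrives.

Our adversary therefore uses losses of both signs, with a bias profile $x$. The learner does not know where a loss originated, so it effectively sees only the profile $\mu=\phi*x$. A suitable $x$ makes $\mu$ negligible up to some time, and large immediately afterwards.

**Theorem 3.** *Let $\phi$ be regular. Put $H=1$ if $\phi$ has bounded hazard, and $H=1+\log\tau$ otherwise. Let $D\ge M$ and $T\ge\tau^2D$. Suppose that $x:\mathbb Z\to\mathbb R$ satisfies*
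$$\|x\|_1\le1,\qquad \sum_jj^2x(j)^2\le D,\qquad \mu:=\phi*x\ge0.$$
*Define*
$$\gamma=\sum_{0\le v\le\tau/4}\mu(v),\qquad \mathcal I=\sum_{v<0}D\Big(1+\frac{|v|}D\Big)^2\mu(v)^2.$$
*Then, even for linear losses,*
$$\mathcal R(\phi)\ge c\,\gamma\sqrt{\frac{\tau T}{H+\tau\mathcal I}}.$$

Here $\gamma$ is the signal which arrives before the learner can react, and $\mathcal I$ measures the information which leaks earlier. The condition $\mu\ge0$ prevents the learner from recovering its losses later by tracking the sign of the signal.

For Poisson arrivals, the profile $\mu$ would describe the learner's information exactly. In a permutation, however, every loss arrives exactly once, and the learner could exploit the resulting dependence. We bound the relative entropy between the true arrivals and a Poisson model over the whole game. We then use enough coordinates that the entropy per coordinate is a small constant.

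## 5 Rates for Specific Distributions

In this section $T\ge M^4$.

**Theorem 4.** *Suppose that one of the following holds.*

*(i) The jitter is a sum of $\alpha\ge1$ independent uniform variables on $\{0,\dots,M-1\}$.*

*(ii) The distribution $\phi$ is regular with bounded hazard, and for some real $\alpha\ge1$ and all $|\omega|\le\pi$,*
$$\kappa^{-1}\le(1+M|\omega|)^\alpha|\hat\phi(\omega)|\le\kappa,\qquad|\hat\phi'(\omega)|\le\kappa M(1+M|\omega|)^{-\alpha-1}.$$

*Then*
$$\mathcal R(\phi)=\Theta\Big(\sqrt T+\sqrt{\tau T}\,(\tau/M)^\alpha\Big).$$
*Without bounded hazard in (ii), the lower bound loses at most a factor $O(\sqrt{\log\tau})$.*

The Fourier condition in (ii) is a discrete version of the "ordinary smooth" condition of Fan (1991). The geometric distribution of mean $M$ has $\hat\phi(\omega)=(1+M(1-e^{\mathrm i\omega}))^{-1}$, and satisfies it with $\alpha=1$. The $\alpha$-th power of this function gives the negative binomial distribution. Its squared modulus gives the Laplace distribution, with $\alpha=2$.

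All three distributions are regular. They have bounded hazard because the geometric distribution satisfies $M\phi(j)\le\Pr(\xi>j)$, and this inequality is preserved by convolution.

For smoother distributions, the relevant parameter is the frequency $\Omega$ at which $\hat\phi$ becomes polynomially small.

**Theorem 5.** *Let $\phi$ be regular, let $0<\Omega\le M^{-1/2}$, and put $\rho=\tau\Omega\log M$.*

*(a) If $|\hat\phi(\omega)|\le M^{-2}$ for $\Omega\le|\omega|\le\pi$, then $\mathcal R(\phi)\le C\sqrt T\,e^{C\sqrt\rho}$.*

*(b) If $|\hat\phi(\omega)|\ge M^{-1/10}$ for $|\omega|\le\Omega$, and $\max\{\rho,M/\tau\}\le\log^2M$, then*
$$\mathcal R(\phi)\ge c\sqrt T\,e^{c\sqrt\rho}/\log^{5/2}M.$$

**Corollary 1.** *Let $\phi(j)\propto F(j/M)$, where $F$ and $p$ are one of the following:*

- *$F(u)=\operatorname{sech}^2(u/2)$ (logistic), with $p=2$;*
- *$F(u)=e^{-u^2/2}$ (Gaussian), with $p=3/2$;*
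- *$F(u)=(\sin u/u)^4$, with $p=1$.*

*Then*
$$\frac{c}{\log^{5/2}M}\,e^{c\sqrt{(\tau/M)\log^pM}}\ \le\ \frac{\mathcal R(\phi)}{\sqrt T}\ \le\ C\,e^{C\sqrt{(\tau/M)\log^pM}}.$$
*Moreover, the lower bound with $p=1$ holds for every regular $\phi$.*

Thus $M\ge\tau\log^p\tau$ gives regret $O(\sqrt T)$. Conversely, for large $\tau$, the regret is at least $\sqrt T\log\tau$ whenever $\tau\le M\le c\tau\log^p\tau/(\log\log\tau)^2$.

Truncating the Gaussian at $3M\sqrt{\log M}$ changes $\hat\phi$ by $O(M^{-4})$, so Theorem 5(a) still applies. In the original OLLP setting, a window of $O(\tau\log^2\tau)$ therefore suffices for regret $O(\sqrt T)$, compared with $\tau^2$ in Shamir and Szlak (2017). As in their algorithm, the predictions do not consult the permutation.

## 6 Discussion

We showed that the benefit of a random local shuffle depends on its smoothness as well as its scale. The block shuffle behaves like jitter of smoothness $1/2$, and the known bound for it is tight. Smoother jitter lowers the required scale, down to a limit of about $\tau\log\tau$.

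Several questions are not settled here. The thresholds in Corollary 1 have a gap of order $(\log\log\tau)^2$. Our lower bounds use dimension growing linearly with $T$, so they limit dimension-free guarantees, and the rates in fixed dimension may be smaller. They also concern block shuffles and independent jitter, and do not cover arbitrary permutations designed by the learner. Finally, Algorithm 1 chooses its kernel and step size using knowledge of $\phi$, and it would be useful to adapt to unknown smoothness.

## A Proofs

### A.1 Analysis of the Signed Replay Mirror Descent Algorithm

We use the standard bound for follow-the-regularized-leader, keeping its negative term.

**Lemma 1.** *Let $0<\lambda_0\le\dots\le\lambda_N$, and let $w_n$ minimize $\langle\sum_{j<n}m_j,w\rangle+\lambda_n\Delta(w,z)$ over $\mathcal W$. Then for all $v\in\mathcal W$,*
$$\sum_{n=1}^N\langle m_n,w_n-v\rangle\le\lambda_N\Delta(v,z)-\sum_{n=1}^N(\lambda_n-\lambda_{n-1})\Delta(w_n,z)+\sum_{n=1}^N\frac{\|m_n\|_*^2}{2\lambda_n}.$$

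*Proof.* Let $\Phi_n=\min_w\{\langle\sum_{j\le n}m_j,w\rangle+\lambda_n\Delta(w,z)\}$, so $\Phi_0=0$. The objective defining $w_n$ is $\lambda_n$-strongly convex, and its minimum is at least $\Phi_{n-1}+(\lambda_n-\lambda_{n-1})\Delta(w_n,z)$. Hence
$$\Phi_n\ge\Phi_{n-1}+(\lambda_n-\lambda_{n-1})\Delta(w_n,z)+\langle m_n,w_n\rangle-\|m_n\|_*^2/(2\lambda_n).$$
Sum over $n$, and bound $\Phi_N$ by the value of its objective at $v$. ∎

#### A.1.1 Proof of Theorem 1

Let $u$ minimize $\sum_ih_i$, and put $r=\phi-\phi*K$. We first analyze the *ideal* learner, which always predicts $w_{b,n}$. Its prediction on a loss does not depend on that loss's role, and each loss is a sample with probability $1/4$. By convexity,
$$R_{\rm ideal}\le\mathbb E\sum_s\langle g_s,w_s-u\rangle. \tag{2}$$

**Noise and bias.** Let $Y_s$ be the number of losses placed in slot $s$. The expected number of arrivals at any one time is at most 1. So $Y_s$ is a sum of independent indicators with $\mathbb EY_s\le1/2$, which gives $\mathbb EY_s^2\le\frac32\mathbb EY_s$. Also $\sum_s\mathbb EY_s\le T/2$ and $\|g_s\|_*+\|m_s\|_*\le4AGY_s$. Therefore
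$$\sum_s\mathbb E(\|g_s\|_*+\|m_s\|_*)^2\le12A^2G^2T. \tag{3}$$

Let $\mathcal F_s$ record which losses were placed in each slot before $s$, with their roles and jitters. This determines $w_s$. Placements of different losses are independent, and each loss is never placed with probability at least $1/2$. Thus, conditioning on $\mathcal F_s$ multiplies the probability of placing loss $i$ in $s$ by a factor $p_i\in[0,2]$, and this factor is the same for every role. For a slot $s$ of epoch $b$, it follows that
$$e_s:=\mathbb E[g_s-m_s\mid\mathcal F_s]=\frac1N\sum_{i=1}^Tp_i\sum_{v\in E_b}r(v-i)\,\nabla h_i(w_s). \tag{4}$$
Hence $\|e_s\|_*\le2G\|r\|_1$ and $\sum_s\|e_s\|_*\le2GT\|r\|_1$, so
$$\sum_s\|e_s\|_*^2\le4G^2T\|r\|_1^2. \tag{5}$$
Let $\zeta_s=g_s-m_s-e_s$. By Jensen's inequality, $\mathbb E\|\zeta_s\|_*^2\le4\mathbb E\|g_s-m_s\|_*^2$.

**One epoch.** Fix $b$, omit it from the slot indices, and write $z=z_b$ and $z^+=z_{b+2}$. We decompose
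$$\langle g_n,w_n-u\rangle=\langle g_n,z^+-u\rangle+\langle m_n+\zeta_n+e_n,\;w_n-z^+\rangle.$$
The optimality condition for $z^+$ gives
$$\sum_n\langle g_n,z^+-u\rangle\le\frac{\Delta(u,z)-\Delta(u,z^+)-\Delta(z^+,z)}\eta.$$
Lemma 1 gives
$$\sum_n\langle m_n,w_n-z^+\rangle\le\frac{\Delta(z^+,z)}{2\eta}-\sum_n\frac{\Delta(w_n,z)}{4\eta N}+2\eta\sum_n\|m_n\|_*^2.$$
For the noise we use an auxiliary sequence, as in Nemirovski et al. (2009). Let $v_n$ be the iterates of Lemma 1 for the vectors $\zeta_n$, with constant weights $1/(4\eta)$. Then
$$\sum_n\langle\zeta_n,w_n-z^+\rangle\le\sum_n\langle\zeta_n,w_n-v_n\rangle+\frac{\Delta(z^+,z)}{4\eta}+2\eta\sum_n\|\zeta_n\|_*^2.$$
Finally, Young's inequality and strong convexity give
$$\langle e_n,w_n-z^+\rangle\le4\eta N\|e_n\|_*^2+\frac{\Delta(w_n,z)+\Delta(z^+,z)}{4\eta N}.$$

When these bounds are added, all terms $\Delta(w_n,z)$ and $\Delta(z^+,z)$ cancel. Now sum over $b$, telescoping the even and odd epochs separately. The terms $\langle\zeta_s,w_s-v_s\rangle$ have mean zero, and are absolutely summable in expectation. By (2), (3) and (5),
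$$R_{\rm ideal}\le\frac{2B^2}\eta+C\eta G^2T\big(A^2+\tau\|r\|_1^2\big)\le CBGV\sqrt T.$$

**The actual learner.** In any round, only the $\tau$ preceding losses are unrevealed. So the actual and ideal predictions in epoch $b$ agree whenever epoch $b-1$ has at least $\tau$ arrivals.

Suppose that step 4 selects $b'<b$ and predicts $\tilde z$. By maximality of $b'$, some loss from an epoch up to $b'$ is unrevealed, and hence so are all later losses. Thus $z_b$ differs from $\tilde z$ only through at most $\tau$ unrevealed samples. The minimizer of $\langle y,w\rangle+\Delta(w,z)$ is 1-Lipschitz in $y$, and equals $z$ at $y=0$. Therefore
$$\|\tilde z-z_b\|\le4\eta G\tau,\qquad\|w_{b,n}-z_b\|\le16\eta AG\sum_jY_{b,j}.$$

Let $M_1=\lceil2\mathbb E|\xi|\rceil$, and call epoch $b$ *interior* if $E_{b-1}\subseteq[M_1+1,T-M_1]$. In that case, Markov's inequality shows that epoch $b-1$ has at least $N/2=2\tau$ arrivals in expectation. By a Chernoff bound, it has fewer than $\tau$ with probability at most $e^{-\tau/4}$.

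Both $\sum_jY_{b,j}$ and the number of arrivals in epoch $b$ are sums of independent indicators with mean at most $N$, so their fourth moments are $O(\tau^4)$. By Hölder's inequality, the expected extra loss in an interior epoch is at most
$$C\eta AG^2\tau^2e^{-\tau/8}\le C\eta AG^2.$$
There are at most $T$ interior epochs, so they contribute at most $CBG\sqrt T$.

Arrivals in other epochs lie outside $[M_1+2N,T-M_1]$. Their expected number is $O(\tau+\mathbb E|\xi|)$. Each costs at most $3BG$ extra, since $\mathcal W$ has diameter at most $2\sqrt2B$. ∎

### A.2 Proof of Theorem 2

Split the original sequence into $n=\lfloor T/L\rfloor$ blocks $I_b=\{bL+1,\dots,bL+L\}$, for $0\le b<n$, and set any remaining losses to zero. Let $\mathcal W=[-n^{-1/2},n^{-1/2}]^n$. Every loss in block $b$ is $w\mapsto-\epsilon_bw_b$, where the $\epsilon_b$ are independent uniform signs.

Against the comparator $\epsilon/\sqrt n$, every round has nonnegative regret. A round of block $b$ played before any loss of that block is revealed has expected regret $n^{-1/2}$.

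For (a), take $L=M$. Each block has at least $\tau$ such rounds.

For (b), take $L=\lfloor\tau/4\rfloor$. Call the set of times $\{bL+1,\dots,bL+2L\}$ the *window* of block $b$. Call the window *good* if it contains at most $\tau+1$ arrivals. We record two facts, which hold for any $\phi$.

- **(W1)** Predictions in a good window use only losses which arrived by time $bL$.
- **(W2)** Given that a particular loss arrives at a particular time in the window, the window is good with probability at least $1/2$.

The first follows from the delay. The second follows from Markov's inequality, since the expected number of other arrivals is at most $2L\le\tau/2$.

If $\xi\ge0$, no loss of block $b$ arrives by time $bL$. Each of them arrives in the window with probability at least $\Pr(\xi\le L)$. So the expected regret is at least $\frac12L\sqrt n\Pr(\xi\le L)$. In both parts, averaging over $\epsilon$ gives a fixed loss sequence. ∎

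### A.3 Proof of Theorem 3

We first compare an unlabeled set of independent points with a Poisson process. The sequential labeling argument is in the spirit of Radhakrishnan (1997). Han and Niles-Weed (2024) prove related comparisons with i.i.d. samples by other methods.

**Lemma 2.** *Let $X_1,\dots,X_T$ be independent points of $\mathbb R\times\mathcal Y$, with $\mathcal Y$ finite and densities $\nu_i$. Let $u_i$ be the real coordinate of $X_i$, and put $S_i(u)=\Pr(u_i\ge u)$ and $\bar\nu=\sum_i\nu_i$. Let $Q$ be the law of the set $\{X_1,\dots,X_T\}$. Let $P$ be the Poisson law with an integrable intensity $\nu^0$ which is positive wherever $\bar\nu$ is. Then*
$$\mathrm{KL}(Q\|P)\le2\int\frac{(\bar\nu-\nu^0)^2}{\nu^0}+\sum_i\mathbb E\log\Big(1+\frac{2\nu_i(X_i)}{S_i(u_i)\,\nu^0(X_i)}\Big).$$

*Proof.* Label the points of a $T$-point configuration in increasing order of their real coordinate. Give a point $X=(u,y)$ an unused label $i$ with probability proportional to $\nu_i(X)/S_i(u)$, taken to be zero when $S_i(u)=0$. If this is impossible, or the number of points is not $T$, output a failure symbol.

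By data processing, $\mathrm{KL}(Q\|P)$ is at most the divergence between the truly labeled points and a Poisson sample labeled in this way. Put
$$\Lambda(X)=\sum_j\nu_j(X)\mathbf 1\{u_j\ge u\}/S_j(u).$$
At $(X_1,\dots,X_T)$, the two labeled densities are
$$\prod_i\nu_i(X_i)\qquad\text{and}\qquad e^{-\int\nu^0}\prod_i\nu^0(X_i)\frac{\nu_i(X_i)}{S_i(u_i)\Lambda(X_i)}.$$
Since $S_i(u_i)$ is uniform on $[0,1]$, we have $\mathbb E\log S_i(u_i)=-1$. Hence
$$\mathrm{KL}(Q\|P)\le\int\nu^0-T+\sum_i\mathbb E\log\frac{\Lambda(X_i)}{\nu^0(X_i)}.$$

By independence, $\mathbb E[\Lambda(X_i)\mid X_i]\le\bar\nu(X_i)+\nu_i(X_i)/S_i(u_i)$. Apply Jensen's inequality, and then the inequality $r+t\le\max\{r,\frac12\}(1+2t)$ with $r=\bar\nu/\nu^0$. This gives the sum in the lemma, plus
$$\int\nu^0\big(1-r+r\log\max\{r,\tfrac12\}\big).$$
The expression in parentheses is at most $(r-1)^2$ for $r\ge\frac12$, and at most $1-r\le2(r-1)^2$ otherwise. ∎

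We now prove the theorem. Since $\gamma\le1$, we may assume $\tau\ge4$ by (1). We use a random adversary, so we may also assume that the learner is deterministic. Let $L=\lfloor\tau/4\rfloor$, and define $n$, the blocks $I_b$ and their windows as in Section A.2. For a sequence $f$, write
$$f^b(v)=\sum_{s\in I_b}f(v-s).$$

**Step 1: A background distribution.** For $s\ge M$, let $q_s$ be the distribution on $\mathbb Z$ proportional to $(1+|j|/s)^{-2}$. Its normalizing constant is of order $s$, and
$$q_s(j+j')\ge q_s(j)(1+|j'|/s)^{-2}.$$
Together with $\mathbb E|\xi|\le CM$, this gives $\phi*q_s\ge cq_s$. Also $q_M*q_M\le8q_M$, because one of two integers summing to $j$ has absolute value at least $|j|/2$. Define the distributions
$$\pi'=\tfrac12|x|+\big(1-\tfrac12\|x\|_1\big)q_D,\qquad\pi=\tfrac12(\pi'+\pi'*q_M),\qquad\lambda=\phi*\pi.$$
Then $|x|\le4\pi$, $0\le\mu\le4\lambda$ and $\lambda\ge cq_D$. Moreover, $\lambda\ge c\,\pi'*q_M\ge c'\,\pi*q_M$.

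Since $L\le M$, for all $i,v$ and all $s\in I_b$ we obtain
$$\lambda(v-s)\ge c\sum_{s'\in I_b}\pi(i-s')\,q_M(v-i+s'-s)\ge\tfrac c4\,q_M(v-i)\,\pi^b(i).$$
Summing over $s$ gives
$$\lambda^b(v)\ge cL\,q_M(v-i)\,\pi^b(i). \tag{6}$$

**Step 2: The adversary.** Let $m$ be an integer chosen below. There are $mn$ coordinates, $m$ for each block, and $\mathcal W=[-(mn)^{-1/2},(mn)^{-1/2}]^{mn}$. Each coordinate $k$ has an independent uniform sign $\epsilon_k$.

Independently for each $i\in[T]$, draw $J_i\sim\pi$. If $i-J_i\notin[nL]$, let $h_i=0$ and give it a *null* mark. Otherwise, choose a uniform coordinate $k$ of the block containing $i-J_i$, and a sign $y$ with mean
$$\epsilon_k\,x(J_i)/(8\pi(J_i))\in[-\tfrac12,\tfrac12].$$
Let $h_i(w)=-yw_k$, with mark $(k,y)$.

Let $X_i$ consist of $a_i+U_i$ and the mark of $h_i$. Given $\epsilon$, these points are independent. At a time in $[v,v+1)$ and a mark $(k,y)$ of block $b$, the density of $X_i$ is
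$$\nu_i=\phi(v-i)\,\frac{\pi^b(i)+y\epsilon_kx^b(i)/8}{2m}.$$
Summing this expression over all $i\in\mathbb Z$ gives
$$\nu^\infty=\frac{\lambda^b(v)+y\epsilon_k\mu^b(v)/8}{2m}\ \ge\ \bar\nu.$$

Let $\chi=\int(\nu^\infty-\bar\nu)$, taken over non-null marks. For $J\sim\pi$,
$$\chi=\sum_{s=1}^{nL}\Pr(s+J\notin[T])\le\mathbb E\min\{|J|,T\}\le C\sqrt{TD}\le CT/\tau. \tag{7}$$
For the second inequality, Cauchy–Schwarz gives
$$\sum_j|f(j)|\min\{|j|,T\}\le2\Big(T\sum_jj^2f(j)^2\Big)^{1/2}.$$
Apply this to $x$, $q_D$ and $q_M$, and use the subadditivity of $\min\{|j|,T\}$. The expected number of null losses is $T-nL+\chi\le CT/\tau$, as $T\ge\tau^2$.

**Step 3: A Poisson model with no early signal.** On non-null marks, define
$$\nu^0=\lambda^b(v)\,\frac{1+y\epsilon_k\theta_b(v)}{2m},\qquad\theta_b(v)=\mathbf 1\{v>bL\}\frac{\mu^b(v)}{8\lambda^b(v)}\in[0,\tfrac12].$$
On the null mark let $\nu^0=\bar\nu$, which does not depend on $\epsilon$. Let $Q$ and $P$ be the joint laws of $\epsilon$ and the point set in the true and Poisson models. We claim that
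$$\mathrm{KL}(Q\|P)\le\mathcal K:=CT(H/\tau+\mathcal I), \tag{8}$$
with $C$ independent of $m$. We apply Lemma 2 for each $\epsilon$.

Consider the integral in Lemma 2. We have $0\le\nu^\infty-\bar\nu\le3\nu^0$, so $\int(\nu^\infty-\bar\nu)^2/\nu^0\le3\chi$. Also, $\nu^\infty$ and $\nu^0$ differ only when $v\le bL$. By Cauchy–Schwarz and $\lambda\ge cq_D$,
$$\int\frac{(\nu^\infty-\nu^0)^2}{\nu^0}\le\sum_b\sum_{v\le bL}\frac{\mu^b(v)^2}{\lambda^b(v)}\le nL\sum_{v<0}\frac{\mu(v)^2}{\lambda(v)}\le CT\mathcal I.$$

Now consider the sum in Lemma 2. The variable $S=S_i(u_i)$ is uniform and independent of the mark. On the null mark, $\nu_i\le\nu^0$ and $\mathbb E\log(1+2/S)<2$, so null losses contribute at most $CT/\tau$. On other marks, (6) gives
$$\frac{\nu_i(X_i)}{\nu^0(X_i)}\le\frac{C\phi(\xi_i)}{L\,q_M(\xi_i)}.$$
Regularity implies $\phi\le Cq_M$. Each $i$ therefore contributes at most
$$\mathbb E\log\big(1+C/(LS)\big)\le C(1+\log\tau)/\tau.$$
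With bounded hazard, we have $S\ge M\phi(\xi_i)/\kappa$. The contribution is then at most $(C/L)\,\mathbb E(1+|\xi|/M)^2\le C/\tau$. This proves (8).

Set $m=\lceil32\mathcal K/n\rceil$. Then $\mathcal K\le mn/32$ and $m\le C(H+\tau\mathcal I)$.

**Step 4: Decomposing the regret.** For a non-null round $t$, let $(k_t,y_t)$ be its mark, and let $\theta_t$ be the value of $\theta_b(v)$ at its block and time. Let $\omega_t\in[-1,1]$ be $\sqrt{mn}$ times coordinate $k_t$ of $w_t$. The regret against $\epsilon/\sqrt{mn}$ is $Z/\sqrt{mn}$, where
$$Z=\sum_ty_t(\epsilon_{k_t}-\omega_t).$$

Call round $t$ *blind* if its time lies in the window of the block of $k_t$, and that window is good. Define
$$V_k=\sum_{t\text{ blind},\,k_t=k}\theta_t,\qquad Z_1=\sum_{t\text{ blind}}\epsilon_{k_t}\theta_t\omega_t,\qquad Z_2=\sum_t(y_t-\epsilon_{k_t}\theta_t)(\epsilon_{k_t}-\omega_t).$$
Since every $\theta_t$ is nonnegative,
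$$Z=\sum_t\theta_t(1-\epsilon_{k_t}\omega_t)+Z_2\ \ge\ \sum_kV_k-Z_1+Z_2. \tag{9}$$

Let $\Gamma$ be the sum of $\mu^b(v)/8$ over the window of block $b$. It does not depend on $b$, and $L\gamma/8\le\Gamma\le L$. By (W2) and the definition of $\chi$,
$$\mathbb E_Q\sum_kV_k\ge\tfrac12(n\Gamma-\chi). \tag{10}$$
Dropping the requirement that the window be good bounds $V_k$ by a sum of independent $[0,1]$-valued variables, with total mean at most $\Gamma/m$. Hence
$$\mathbb E_Q\sum_kV_k^2\le n\Gamma^2/m+n\Gamma\le n\Gamma^2/m+T. \tag{11}$$

**Step 5: Change of measure.** Call the point set with the signs $y$ erased the *skeleton*. It determines the $\theta_t$, the blind rounds and the $V_k$. Under $P$, the skeleton is independent of $\epsilon$. Given both, the $y_t$ are independent with means $\epsilon_{k_t}\theta_t$.

Fix a skeleton with $T$ points, and work under the conditional law of $P$. Given $\epsilon$, the terms of $Z_2$ are martingale differences, each with range of length at most 4. Hoeffding's lemma gives
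$$\mathbb E_Pe^{sZ_2}\le e^{2s^2T}\quad\text{for all }s\in\mathbb R.$$

Next, write $Z_1=\sum_k\epsilon_kW_k$, where $W_k$ is the sum of $\theta_t\omega_t$ over the blind rounds with $k_t=k$. Then $|W_k|\le V_k$. Generate each $y_t$ from its mean and an independent uniform variable, and condition on all these uniform variables. By (W1), for $k$ in block $b$, the value $W_k$ depends only on signs $y_t$ which arrived by time $bL$. At those times, $\theta_{b'}$ vanishes for every $b'\ge b$. So $W_k$ is a function of the signs $\epsilon$ of earlier blocks. Revealing $\epsilon$ block by block gives
$$\mathbb E_Pe^{sZ_1}\le\exp\Big(\frac{s^2}2\sum_kV_k^2\Big).$$

We use the following consequence of the Donsker–Varadhan inequality: if $\mathbb E_Pe^{sY}\le e^{s^2\Sigma/2}$ for all $s$, then $|\mathbb E_QY|\le\sqrt{2\Sigma\,\mathrm{KL}(Q\|P)}$. Apply it conditionally on the skeleton. By the chain rule, the $Q$-average of the conditional divergences is at most $\mathcal K$. Cauchy–Schwarz and (11) then give
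$$\mathbb E_QZ_1\le\sqrt{2\mathcal K(n\Gamma^2/m+T)}\le\frac{n\Gamma+\sqrt{mnT}}4,\qquad|\mathbb E_QZ_2|\le\sqrt{8\mathcal KT}\le\frac{\sqrt{mnT}}2.$$

Substituting these bounds, (7) and (10) into (9), we obtain
$$\mathcal R(\phi)\ge\frac\Gamma4\sqrt{\frac nm}-C\sqrt T\ge c\,\gamma\sqrt{\frac{\tau T}{H+\tau\mathcal I}}-C\sqrt T.$$
A convex combination with (1) removes the last term. ∎

### A.4 Proof of Theorem 4

For $s\ge1$, define $\|f\|_{(s)}^2=\sum_j(s+j^2/s)f(j)^2$. Cauchy–Schwarz and Parseval's identity give
$$\|f\|_1\le3\|f\|_{(s)},\qquad\|f\|_{(s)}^2=\frac1{2\pi}\int_{-\pi}^\pi\big(s|\hat f|^2+|\hat f'|^2/s\big)\,d\omega. \tag{12}$$
In particular, if $\|x\|_{(s)}\le1/3$ for some $s\le D$, then $x$ satisfies both size conditions of Theorem 3.

For the upper bounds we use the kernel defined by $\delta_0-K=(\delta_0-\delta_{8\tau})^{*k}$, which has $\|K\|_1=2^k-1$. Write $r=\phi-\phi*K$. By Theorem 1, it suffices to show $\|r\|_1\le C(\tau/M)^\alpha$.

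**Case (i).** Take $k=\alpha$. Then $r$ is a convolution of $\alpha$ sequences, each of $\ell_1$ norm at most $16\tau/M$. This proves the upper bound. The lower bound follows from (1), Theorem 2(b) and
$$\Pr(\xi\le\tau/4)\ge\big(\tau/(4\alpha M)\big)^\alpha.$$

**Case (ii).** Take $k=\lceil\alpha\rceil+2$, and write $y=\tau|\omega|$. Since $\hat r=\hat\phi\cdot(1-e^{8\mathrm i\tau\omega})^k$, the assumptions give
$$|\hat r|+|\hat r'|/\tau\le C(\tau/M)^\alpha y^{-\alpha}\min\{1,y\}^{k-1}\le C(\tau/M)^\alpha(1+y)^{-1}.$$
The upper bound follows from (12) with $s=\tau$.

For the lower bound, let $\beta$ be the $k$-fold convolution of the uniform distribution on $\{0,\dots,\lfloor\tau/(4k)\rfloor\}$. It is supported on $[0,\tau/4]$, and
$$|\hat\beta|+|\hat\beta'|/\tau\le C(1+y)^{1-k}.$$
Since $1+M|\omega|\le(M/\tau)(1+y)$ and $\alpha\ge1$, we also have
$$|1/\hat\phi|+|(1/\hat\phi)'|/\tau\le C(M/\tau)^\alpha(1+y)^\alpha.$$
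Define the real sequence $x$ by $\hat x=c_0(\tau/M)^\alpha\hat\beta/\hat\phi$. Then $|\hat x|+|\hat x'|/\tau\le Cc_0/(1+y)$, so $\|x\|_{(\tau)}\le1/3$ for a small constant $c_0$.

We have $\mu=c_0(\tau/M)^\alpha\beta$. Hence $\mathcal I=0$ and $\gamma=c_0(\tau/M)^\alpha$. Theorem 3 with $D=M$, together with (1), completes the proof. ∎

### A.5 Proof of Theorem 5

Put $\ell=\log M$. We may assume that $M$ exceeds any fixed constant, by Theorem 1 with $K=0$ and by (1). Let $\mathsf T_n$ be the Chebyshev polynomial of degree $n$. Its role in extrapolation is classical; see Demanet and Townsend (2016).

**Part (a).** If $\tau\Omega>\ell$, then $e^{\sqrt\rho}>M$ and $K=0$ suffices. So assume $\tau\Omega\le\ell$. We also have $\Omega\ge c/M$, because $|\hat\phi(\omega)|\ge1-CM|\omega|$.

Let $n=\lceil100\ell\rceil$, $\Lambda=\lceil\ell/\Omega\rceil$ and $I=[8\tau,8\tau+\Lambda]$. For large $M$, we have $\Lambda\ge2n^2$ and $I\subseteq[0,M^2]$.

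Let $p$ be a real polynomial of degree at most $n$. The Markov brothers' inequality gives $\max_I|p'|\le(2n^2/\Lambda)\max_I|p|$, and hence $\max_I|p|\le2\max_{I\cap\mathbb Z}|p|$. The extremal property of $\mathsf T_n$ gives $|p(0)|\le\mathsf T_n(1+16\tau/\Lambda)\max_I|p|$.

By the Hahn–Banach theorem, there is a kernel $K$ on $I\cap\mathbb Z$ with $\sum_dK(d)p(d)=p(0)$ for all such $p$, and
$$\|K\|_1\le2\mathsf T_n(1+16\tau/\Lambda)\le2e^{n\sqrt{32\tau/\Lambda}}\le2e^{C\sqrt\rho}.$$

For $|\omega|\le\Omega$ and $d\in I$, we have $|\omega d|\le10\ell$. Taylor expansion of $e^{\mathrm i\omega d}$ therefore gives
$$|1-\hat K(\omega)|\le\|K\|_1(10\ell)^n/n!\le\|K\|_1M^{-2}.$$
Let $r=\phi-\phi*K$ and $A=1+\|K\|_1$. Using the assumption on $\hat\phi$ for the other frequencies, we get $|\hat r|\le AM^{-2}$ everywhere. Thus $\|r\|_2\le AM^{-2}$. Splitting the sum at $|j|=2M^2$,
$$\|r\|_1\le CM\|r\|_2+A\Pr(|\xi|>M^2)\le CA/M.$$
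So $V\le CA$ in Theorem 1, which proves (a).

**Part (b).** By (1), we may assume $\rho\ge1$. Let $n=\lfloor\ell/10\rfloor\ge2$, $\Lambda=\ell/\Omega$ and $D=\tau\ell^2$. The assumptions give $\tau\le\Lambda\le D$, $M\le D$ and $T\ge\tau^2D$. Define
$$\beta(v)=\mathsf T_n(1+u)^2\Big(\frac{\sin2u}{2u}\Big)^{4n}\ge0,\qquad u=v/\Lambda.$$
We have $|\mathsf T_n|\le1$ on $[-1,1]$, and $|\mathsf T_n(z)|\le|2z|^n$ for real $z$ outside this interval. Hence
$$\beta(v)\le\min\{1,u^{-4}\}\ \text{ for }v\le0,\qquad\beta(v)\le9^n\min\{1,u^{-4}\}\ \text{ for }v>0. \tag{13}$$
For $0\le u\le1/4$,
$$\beta(v)\ge\tfrac14\big[(1+\sqrt{2u})(1-\tfrac43u^2)\big]^{2n}\ge\tfrac14(1+\sqrt u)^{2n}.$$
Since $n\sqrt{\tau/\Lambda}\ge c\sqrt\rho$, it follows that
$$\beta(v)\ge\tfrac14e^{c\sqrt\rho}\quad\text{for }\tau/8\le v\le\tau/4. \tag{14}$$

The function $\beta$ is integrable and entire, of exponential type at most $8n/\Lambda<\Omega$. By the Paley–Wiener theorem and Poisson summation, the transform $\hat\beta$ of its restriction to $\mathbb Z$ is supported inside $(-\Omega,\Omega)$, modulo $2\pi$.

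Define $x$ by $\hat x=(\tau D\Lambda)^{-1/2}\hat\beta/\hat\phi$ on this interval, and $\hat x=0$ elsewhere in $[-\pi,\pi]$. Then $\mu=(\tau D\Lambda)^{-1/2}\beta\ge0$.

On the interval, $|1/\hat\phi|\le M^{1/10}$ and $|(1/\hat\phi)'|\le CM^{6/5}\le CDM^{1/5}$. By (13), $\|\beta\|_{(D)}\le C9^n\sqrt{D\Lambda}$. Since $9^n\le M^{0.22}$ and $\tau\ge M/\ell^2$, equation (12) gives, for large $M$,
$$\|x\|_{(D)}\le CM^{1/5}9^n/\sqrt\tau\le C\ell M^{-0.08}\le1/3.$$

Theorem 3 therefore applies. By (13), $\mathcal I\le C/\tau$. By (14), $\gamma\ge c\tau e^{c\sqrt\rho}(\tau D\Lambda)^{-1/2}$. Since $H\le C\ell$,
$$\mathcal R(\phi)\ge c\sqrt T\,\frac{\tau\,e^{c\sqrt\rho}}{\sqrt{\ell D\Lambda}}\ge c\sqrt T\,\frac{e^{c\sqrt\rho}}{\ell^{5/2}}.\qquad∎$$

### A.6 Proof of Corollary 1

As before, we may assume that $M$ is large. The three distributions are regular. Let $\hat F$ be the Fourier transform of $F$ on $\mathbb R$. Poisson summation gives
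$$\hat\phi(\omega)=\frac{\sum_k\hat F(M(\omega+2\pi k))}{\sum_k\hat F(2\pi kM)}.$$
In the first two cases, $\hat F(s)$ is proportional to $s/\sinh(\pi s)$ and to $e^{-s^2/2}$, respectively. In the third, it is nonnegative and supported on $[-4,4]$.

So the Fourier condition of Theorem 5(a) holds with $\Omega=C\log^{p-1}(M)/M$, and that of Theorem 5(b) holds with $\Omega=c\log^{p-1}(M)/M$. For an arbitrary regular $\phi$, the bound $|\hat\phi(\omega)|\ge1-CM|\omega|$ gives the latter condition with $\Omega=c/M$.

If $M\le\tau\log^2M$, the lower bounds follow from Theorem 5(b). Otherwise they follow from (1). ∎
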